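# THE FREQUENCY OF FULL CAPACITY ON EFFICIENT PATHS IN CLOSED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

For a closed Leontief technology with an indecomposable capital matrix, we bound the number of dates at which an infinite efficient program from positive stocks falls short of full capacity. Neither non-singularity nor non-cyclicity is assumed. These dates have density zero on all such programs if and only if no cyclic root of the technology is a root of unity. For rational data they then number $O(W^{1-\delta})$ among any $W$ consecutive dates, for some $\delta>0$, although there may be infinitely many in all. The bounds extend to polyhedral technologies with a regular von Neumann equilibrium.

## 1. Introduction

This paper asks how often an efficient program of capital accumulation can leave capital idle. The value-loss argument of Radner (1961) and McKenzie (1963) shows that efficient programs are usually *near* the von Neumann facet; see Makarov and Rubinov (1977) for the general theory. In a Leontief model, to be exactly *on* the facet is to use full capacity. McKenzie (1963) and Tsukui (1966) established this stronger property for the middle part of a finite horizon, the latter through a turnpike theorem for prices. Alkan (1979, Theorem 1) proved that all infinite efficient programs from given positive stocks use full capacity after a common date and converge in composition to the turnpike. He assumes that the capital matrix $A$ is indecomposable, that $A$ and $I+A$ are non-singular, and that $A$ is non-cyclic. He also reports examples in which both conclusions fail without the last assumption.

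We keep only indecomposability. Let $\lambda$ be the Frobenius root of $A$ and let $\mu=1+1/\lambda$. Call $\omega$ a *cyclic root* if $|\omega|=1$ and $\mu\omega=1+1/\lambda'$ for an eigenvalue $\lambda'\neq0,\lambda$ of $A$. For infinite efficient programs from stocks $z>0$ there are three cases.

(a) If there is no cyclic root, full capacity begins by a date of order $1+\log(\max_i z^i/\min_i z^i)$, and compositions converge geometrically. The order of this date is best possible.

(b) If there are cyclic roots but none is a root of unity, convergence fails for some programs. Nevertheless every program uses full capacity outside a set of dates of density zero. For rational or algebraic $A$, the exceptional dates number $O(W^{1-\delta})$ among any $W$ consecutive dates. They can be infinite in number even for rational $A$, and over all real $A$ no rate better than $o(W)$ holds.

(c) If some cyclic root is a root of unity, some program leaves capital idle along an infinite arithmetic progression. Even then, a good is idle for $n$ successive dates only finitely often, where $n$ is the number of goods. The number $n$ cannot be lowered.

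The upper bounds are proved for finite horizons as well, and for polyhedral technologies with joint production that satisfy (A.1) and (A.2) below. Case (a) sharpens the earlier theorems. The main contribution is the treatment of cases (b) and (c), which those theorems exclude and for which we know of no earlier bounds on the frequency of idle capacity.

The plan of deducing full capacity from the behaviour of prices is Tsukui's, and Alkan follows it too. In the cyclic cases prices need not converge. We show instead that they nearly satisfy a linear recurrence, and we count their zero margins with the cube lemma of Szemerédi (1969). Density arguments for the zeros of *exact* recurrences are known; see Bell and Gerhold (2007), and the use of Szemerédi's theorem described by Derksen (2007). The rate for algebraic data rests on Baker (1975).

## 2. The model and prices

We define programs for a general technology, recall how they are supported by prices, and then state our assumptions and verify them for the Leontief model.

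*Notation.* Quantities are columns, prices are rows, and superscripts are coordinates. The inequalities $\geq$ and $>$ between vectors hold in every coordinate. For a polynomial $P(\zeta)=\sum_jP_j\zeta^j$ and a sequence $(q_t)$ of rows, put $(qP(S))_t=\sum_jq_{t+j}P_j$. If $P$ is scalar we also write $P(S)q$. For $z>0$, put
$$\Lambda(z)=1+\log\big(\max_i z^i/\min_i z^i\big).$$
The letters $C,c$ denote positive constants, and $\rho$ a constant in $(0,1)$. They depend only on the technology and may change from line to line.

*Definitions.* (1) A *technology* is a pair $F,G$ of non-negative $n\times m$ matrices. Their $k$th columns are the input and output of process $k$.

(2) A *program* from $z$ with horizon $T\leq\infty$ consists of stocks $z_t$ and intensities $v_t\geq0$ with
$$z_0=z,\qquad z_t=Fv_t,\qquad z_{t+1}=Gv_t\qquad(0\leq t<T).$$
Initial stocks are always taken to be strictly positive.

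(3) A finite program is *efficient* if no program from the same stocks has $z'_T\geq z_T$ and $z'_T\neq z_T$. An infinite program is efficient if all its truncations are.

(4) Prices $p_t\geq0$ *support* a program if their *margins* $u_t=p_tF-p_{t+1}G$ satisfy $u_t\geq0$ and $u_tv_t=0$ for all $t<T$.

Our first assumption says that every process needs an input and that any good may be left idle.

**(A.1)** *No column of $F$ is zero, and every unit vector is a column of $F$.*

Every finite program can therefore be continued, so Definition 3 agrees with Alkan's. The next fact is standard; compare Malinvaud (1953).

**The Price Proposition.** (i) *Assume (A.1), and suppose strictly positive stocks can be reached from $z$ at date $T<\infty$. Then every efficient program from $z$ with horizon $T$ has supporting prices with $p_tz_t=1$ for all $t$.* (ii) *A program supported by strictly positive prices is efficient.*

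*Proof.* (i) The stocks reachable at $T$ form a convex set that contains no vector greater than $z_T$. By separation, $z_T$ maximizes some $p_T\geq0$, $p_T\neq0$, over this set. The maximum is positive. Linear programming duality gives $p_0,\dots,p_{T-1}$ with $u_t\geq0$ and $u_tv_t=0$. The unit columns of $F$ give $p_t\geq0$ by backward induction. Since $p_tz_t-p_{t+1}z_{t+1}=u_tv_t=0$, we may normalize the common value to 1.

(ii) Any program from the same stocks has $p_tz'_t\leq p_0z=p_tz_t$. ∎

The second assumption is that there is a regular von Neumann equilibrium. A subscript $J$ selects the columns or coordinates in $J$.

**(A.2)** *There are $\mu>0$, $\bar v\geq0$ and $\bar e>0$ such that*
$$e\equiv F\bar v>0,\qquad G\bar v=\mu e,\qquad \bar u\equiv\bar e(F-G/\mu)\geq0 .$$
*With $J=\{k\mid\bar v^k>0\}$, we have $\bar u^k>0$ for $k\notin J$, and every solution $p$ of $p(\mu F_J-G_J)=0$ is a multiple of $\bar e$.*

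Both assumptions are in force from now on, and we normalize $\bar ee=1$. Since $\bar u\bar v=0$, we have $\bar u_J=0$. From stocks $z\geq\alpha e$, $\alpha>0$, one can reach stocks at least $\alpha\mu^Te$, so part (i) of the proposition always applies.

A date $t$ is *slack* if $v_t^k>0$ for some $k\notin J$. Equivalently, $\bar ez_{t+1}<\mu\bar ez_t$, that is, the program is off the von Neumann facet. The set of *cyclic roots* is
$$\Omega=\{\omega\in\mathbb C\mid |\omega|=1,\ \omega\neq1,\ \operatorname{rank}(\mu\omega F_J-G_J)<n\}.$$
It is closed under conjugation. The technology is *non-cyclic* if $\Omega$ is empty, *periodic* if $\Omega$ contains a root of unity, and *quasi-periodic* otherwise.

In Alkan's Leontief model, $z_t=Ax_t+s_t$ and $z_{t+1}=z_t+x_t$, where $x_t\geq0$ is investment and $s_t\geq0$ is idle capital. Thus
$$F=(A,\ I),\qquad G=(I+A,\ I).$$
Let $A\geq0$ be non-zero and indecomposable, with Frobenius root $\lambda$ and positive right and left eigenvectors $e,\bar e$. Take $\mu=1+1/\lambda$ and $\bar v=(e/\lambda,0)$. Then $\bar u=(0,(1-1/\mu)\bar e)$ and
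$$\mu\omega F_J-G_J=(\mu\omega-1)A-I .$$
Hence (A.1) and (A.2) hold with $|J|=n$, and $\Omega$ is the set described in the introduction. The slack dates are exactly those without full capacity. No non-singularity is needed.

In the proofs we replace $G$ by $G/\mu$ and divide quantities at date $t$ by $\mu^t$. This changes neither efficiency nor slack dates, and lets us take $\mu=1$.

## 3. The frequency of full capacity

The main result of this section, Theorem 2, says that slack dates are rare unless the technology is periodic. We begin with two lemmas. In both, an efficient program from $z$ with finite horizon $T$ is given, with prices as in part (i) of the Price Proposition. Put
$$\kappa_t=p_te,\qquad \eta_t=\bar ez_t,\qquad \ell(a,b)=\log(\kappa_a/\kappa_b).$$
Both $\kappa_t$ and $\eta_t$ are positive because $p_tz_t=1$.

**Lemma 1.** *The sequences $\kappa_t$ and $\eta_t$ are non-increasing, and $\ell(0,T)\leq C\Lambda(z)$.*

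*Proof.* We have
$$\kappa_t-\kappa_{t+1}=u_t\bar v\geq0,\qquad \eta_t-\eta_{t+1}=\bar uv_t\geq0. \tag{1}$$
Since $e$, $\bar e$ and $\bar eF$ are strictly positive,
$$\|p_t\|\leq C\kappa_t,\qquad \|z_t\|\leq C\eta_t,\qquad\|v_t\|\leq C\eta_t. \tag{2}$$
From $p_0z=1$ we get $\kappa_0\leq C/\min_iz^i$. Also $1=p_Tz_T\leq C\kappa_T\eta_0\leq C\kappa_T\max_iz^i$. The bound follows. ∎

Prices may oscillate for ever. The next lemma shows that one fixed moving average removes the oscillation wherever $\kappa_t$ changes little.

**Lemma 2.** *There is a polynomial $\Phi(\zeta)=\prod_{i=1}^d(\zeta-\omega_i)$, with $0\leq d\leq n-1$, whose set of zeros is $\Omega$, and an integer $h_0\geq1$, both depending only on the technology, with the following property. If $h\geq h_0$, $0\leq a<b\leq T$ and $a+h\leq t\leq b-h$, then*
$$\|(\Phi(S)p)_t-\Phi(1)\kappa_a\bar e\|+\|(\Phi(S)u)_t-\Phi(1)\kappa_a\bar u\|\leq C\kappa_a\big(\rho^h+\ell(a,b)\big). \tag{3}$$

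*Proof.* Consider the matrix $P(\zeta)=(F_J-\zeta G_J,\ e)$. By (A.2) and $\bar ee=1$, the matrix $P(1)$ has rank $n$. An $n\times n$ minor that is non-zero at $\zeta=1$ must contain the column $e$, so it has degree at most $n-1$.

For $\zeta\neq1$ the last column of $P(\zeta)$ is a combination of the others, because $(F_J-\zeta G_J)\bar v_J=(1-\zeta)e$. Since $\Omega$ is closed under conjugation, the points of the unit circle where $P$ has rank less than $n$ are therefore exactly those of $\Omega$. Let $\Phi$ be the monic polynomial whose zeros, with multiplicity, are the zeros on the unit circle of the greatest common divisor of the $n\times n$ minors. It has the stated form.

Put $q_s=p_s-\kappa_a\bar e$ for $a\leq s\leq b$. By (2), $\|q_s\|\leq C\kappa_a$. For $a\leq s<b$,
$$(qP(S))_s=\big((u_s)_J,\ \kappa_s-\kappa_a\big).$$
By (1) and $\bar v_J>0$, this has norm at most $C(\kappa_a-\kappa_b)\leq C\kappa_a\ell(a,b)$. Lemma A of the appendix now bounds the first term of (3). For the second, use $u_t-\kappa_a\bar u=q_tF-q_{t+1}G$ and apply the same bound at $t$ and $t+1$, with $h-1$ in place of $h$. ∎

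**Theorem 1.** *Let the technology be non-cyclic. For each $z>0$ there is a positive integer $N\leq C\Lambda(z)$ such that every efficient program from $z$, with any horizon $T\leq\infty$, has the following properties for $N\leq t\leq T-N$.*

(i) *The date $t$ is not slack.*

(ii) *If $|J|=n$, then $\big\|z_t/\|z_t\|-e/\|e\|\big\|\leq C\rho^{\min(t-N,\ T-N-t)}$.*

*Proof.* By truncation we may take $T$ finite. Here $\Phi=1$.

(i) Fix a small $\varepsilon>0$ and an $h\geq h_0$ with $\rho^h\leq\varepsilon$. Let $M$ be the least integer greater than $C\Lambda(z)/\varepsilon$, with $C$ from Lemma 1, and put $N=2Mh$. We may assume $T\geq2N$.

One of the $M$ successive intervals $[a,b]$ of length $2h$ in $[0,N]$ has $\ell(a,b)\leq\varepsilon$. At its midpoint $t_1$, (3) gives $\|p_{t_1}-\kappa_{t_1}\bar e\|\leq C\varepsilon\kappa_{t_1}$. Multiplying by $z_{t_1}$ and using (2), we get
$$|1-\kappa_{t_1}\eta_{t_1}|\leq C\varepsilon\kappa_{t_1}\eta_{t_1}.$$
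The same inequality holds at the midpoint $t_2$ of some interval of length $2h$ in $[T-N,T]$. Since $\eta_{t_1}\geq\eta_{t_2}$,
$$\ell(t_1,t_2)\leq\log\frac{\kappa_{t_1}\eta_{t_1}}{\kappa_{t_2}\eta_{t_2}}\leq C\varepsilon .$$
Now apply (3) with $a=t_1$ and $b=t_2$. For $N\leq t\leq T-N$ it gives $u_t^k\geq\kappa_{t_1}(\bar u^k-C\varepsilon)$, where $C$ does not depend on $\varepsilon$. If $\varepsilon$ was fixed small enough, this is positive for every $k\notin J$. Hence $v_t^k=0$ for these $k$.

(ii) On $[N,T-N]$ the value $\eta_t$ is a constant $\eta$. The vectors $y_t=(v_t-\eta\bar v)_J$ on this interval satisfy
$$F_Jy_{t+1}=G_Jy_t,\qquad \bar eF_Jy_t=0,\qquad\|y_t\|\leq C\eta .$$
Append the row $\bar eF_J$ to the square matrix $\zeta F_J-G_J$. The result has rank $n$ everywhere on the unit circle. For $\zeta\neq1$ this is non-cyclicity. For $\zeta=1$, the kernel of $F_J-G_J$ is spanned by $\bar v_J$, and $\bar eF_J\bar v_J=1$.

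Lemma A, applied to the transpose, gives $\|y_t\|\leq C\eta\rho^h$ for $h=\min(t-N,T-N-t)$; for bounded $h$ this is trivial. Finally, $z_t=\eta e+F_Jy_t$. ∎

The order of $N$ cannot be improved. Take a Leontief model with $A>0$ and $n\geq2$, and let $z=(X,1,\dots,1)$. In the original units every program has $z_t^1\geq X$ and $z_t^2\leq(1+1/a_{22})^t$. Full capacity at $t$ requires $z_t^1/z_t^2\leq\max_ja_{1j}/a_{2j}$. So for large $X$ all dates up to $c\log X$ are slack.

We turn to the cyclic cases. For a quasi-periodic technology and an integer $L\geq1$, define
$$R(L)=\max\left\{\frac{2q}{|1-\omega^q|}\ \middle|\ \omega\in\Omega,\ 1\leq q\leq L\right\}.$$
This is finite, and $R(L)\geq L$.

**Theorem 2.** *Consider any efficient program from $z>0$, with any horizon $T\leq\infty$.*

(i) *For each $k\notin J$, there are at most $C\Lambda(z)$ dates $t$ such that process $k$ is used at all of $t,t+1,\dots,t+n-1$.*

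(ii) *Let the technology be quasi-periodic, and put $\beta=2^{2-n}$. For every integer $L\geq1$, the number of slack dates among any $W$ consecutive dates is at most*
$$C\big(WL^{-\beta}+\Lambda(z)R(L)^n\big). \tag{4}$$
*In particular it is $o(W)$, uniformly over the efficient programs from $z$, their horizons, and the position of the $W$ dates.*

(iii) *Suppose in addition that $|1-\omega^q|\geq cq^{-\nu}$ for some $\nu>0$, all $\omega\in\Omega$ and all $q\geq1$. Then this number is at most $C\Lambda(z)W^{1-\delta}$, where $\delta=\beta/(2n(\nu+1))$. The additional condition holds for every quasi-periodic technology whose coefficients are algebraic numbers.*

*Proof.* Again we may take $T$ finite.

(i) At such a date, $u^k$ vanishes at $t,\dots,t+d$, so $(\Phi(S)u^k)_t=0$. But $\Phi(1)\bar u^k\neq0$. Fix $h$ large and apply (3) with $a=t-h$ and $b=t+h$. It shows that either $t$ is within $h$ of an end of the horizon, or $\ell(t-h,t+h)\geq c$. The numbers $\ell(t-h,t+h)$ sum to at most $2h\ell(0,T)$, so Lemma 1 gives the result.

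(ii) Write $R=R(L)$ and put $\varepsilon=c_0R^{-d}$, where the small constant $c_0$ is fixed below. Let $h$ be the least integer with $h\geq h_0$ and $\rho^h\leq\varepsilon$. Then $h\leq CR$.

Cut the $W$ dates into blocks of $L$ successive dates, leaving a remainder of fewer than $L$. To a block $B=\{s,\dots,s+L-1\}$ attach the interval $[a,b]=[s-h,s+L+h]$. Call $B$ *calm* if $[a,b]\subset[0,T]$ and $\ell(a,b)\leq\varepsilon$. Each step $[t,t+1]$ lies in at most $2+2h/L$ of the attached intervals. By Lemma 1, the remainder and the blocks that are not calm together contain at most
$$C(L+h)\big(1+\Lambda(z)/\varepsilon\big)\leq C\Lambda(z)R^{d+1} \tag{5}$$
dates.

Now fix a calm block $B$ and a process $k\notin J$. Let $Z=\{t\in B\mid u_t^k=0\}$. We claim that $Z$ contains no *$d$-cube*, that is, no set
$$\Big\{t+\sum_{i\in E}q_i\ \Big|\ E\subset\{1,\dots,d\}\Big\}$$
with positive integers $q_1,\dots,q_d$, which need not be distinct.

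Suppose it contains one. Put $f_s=u_s^k-\kappa_a\bar u^k$. By (3), $|(\Phi(S)f)_s|\leq C_1\varepsilon\kappa_a$ for all $s\in B$, where $C_1$ does not depend on $c_0$. Factor
$$\Psi(\zeta)\equiv\prod_{i=1}^d\big(\zeta^{q_i}-\omega_i^{q_i}\big)=\Psi_1(\zeta)\Phi(\zeta).$$
The polynomial $\Psi_1$ has degree at most $\sum q_i$, and the moduli of its coefficients sum to at most $\prod q_i$. Since $t$ and $t+\sum q_i$ lie in $B$,
$$|(\Psi(S)f)_t|\leq C_1\varepsilon\kappa_a\prod_iq_i .$$
On the other hand, $(\Psi(S)f)_t$ involves only the values of $f$ on the cube, and these all equal $-\kappa_a\bar u^k$. Hence
$$|(\Psi(S)f)_t|=\kappa_a\bar u^k\prod_i|1-\omega_i^{q_i}| .$$
As each $q_i\leq L$, it follows that $\bar u^k\leq C_1\varepsilon R^d=C_1c_0$. Choosing $c_0<\min_{k\notin J}\bar u^k/C_1$ proves the claim.

By Lemma B of the appendix, $|Z|\leq4L^{1-2^{1-d}}\leq4L^{1-\beta}$. Every slack date in $B$ belongs to the set $Z$ of some $k\notin J$. So the calm blocks contain at most $4mWL^{-\beta}$ slack dates. Together with (5) and $d+1\leq n$, this gives (4). To obtain $o(W)$, divide (4) by $W$ and let first $W$ and then $L$ tend to infinity.

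(iii) Here $R(L)\leq CL^{\nu+1}$. Take $L=\lceil W^{1/(2n(\nu+1))}\rceil$ in (4). The first term is at most $CW^{1-\delta}$, and the second is at most $C\Lambda(z)W^{1/2}$.

Suppose finally that the original matrices $F,G$ have algebraic entries. Since $\Omega$ is finite, some $n\times n$ minor of $\zeta F_J-G_J$ is a non-zero polynomial. It vanishes at $\mu$ and at $\mu\omega$ for $\omega\in\Omega$, so each $\omega$ is algebraic.

We use the following case of Baker (1975, Theorem 3.1): given fixed logarithms of non-zero algebraic numbers, there is a $\nu$ such that every non-zero integer combination of them, with coefficients of modulus at most $H\geq2$, has modulus greater than $H^{-\nu}$. Apply this to $q\log\omega-2j\log(-1)$, with principal logarithms and $|j|\leq q$. This form is non-zero because $\omega$ is not a root of unity. We obtain $|1-\omega^q|\geq cq^{-\nu}$. ∎

## 4. Converses and examples

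We show first that the conditions on $\Omega$ are necessary. Say that *goods are storable* if, for each $i$, some process has the $i$th unit vector as its input and a positive multiple of that vector as its output. This is so in the Leontief model.

**Lemma 3.** *Let goods be storable. If a sequence of real rows $(p_t)$ has non-negative margins and a strictly positive time average, then $p_t>0$ for all $t$.*

*Proof.* Storage gives $p_t^i\geq c_ip_{t+1}^i$ with $c_i>0$. So a price that is once non-positive remains non-positive, and cannot have a positive average. ∎

**Theorem 3.** *Let goods be storable and let $\omega\in\Omega$.*

(i) *For every date $\tau$ there are infinite efficient programs, from stocks arbitrarily near $e$, whose slack dates are exactly the $t\geq0$ with $\omega^t=\omega^\tau$.*

(ii) *If $|J|=n$, there is an infinite efficient program whose composition does not converge to that of $e$.*

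*Proof.* (i) Choose a complex row $w\neq0$ with $w(F_J-\omega G_J)=0$, and put $g=w(F-\omega G)$. For $\chi\in\mathbb C$, the sequence
$$p_t=\bar e+\operatorname{Re}(\chi\omega^{t-\tau}w)$$
has time average $\bar e$ and margins $u_t=\bar u+\operatorname{Re}(\chi\omega^{t-\tau}g)$. The margins vanish on $J$. If $g$ were zero, Lemma 3 would give $p_\tau>0$ for every $\chi$, which is impossible. Choose $k\notin J$ to maximize $|g^k|/\bar u^k$, and take $\chi=-\bar u^k/g^k$. Then $u_t\geq0$, so $p_t>0$. Moreover $u_t^k=0$ whenever $\omega^t=\omega^\tau$.

Choose $\gamma\in(0,1)$ so that some $n\times n$ minor of $\zeta F_J-G_J$ has no zero on the circle $|\zeta|=\gamma$. By Cramer's rule there is a continuous solution $y(\zeta)$ of $(\zeta F-G)y(\zeta)=0$ on this circle, with $y^k=1$ and with zero coordinates outside $J\cup\{k\}$. Put
$$\tilde v_t=\operatorname{Re}\int(\gamma\xi)^{t-\tau}y(\gamma\xi)\,d\xi,$$
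where $d\xi$ is the uniform probability measure on the closed group generated by $\omega$.

The sequence $(\tilde v_t)_{t\geq0}$ is bounded and satisfies $F\tilde v_{t+1}=G\tilde v_t$. Its $k$th coordinate is $\gamma^{t-\tau}$ if $\omega^t=\omega^\tau$, and zero otherwise. So for small $\varepsilon>0$ the intensities $\bar v+\varepsilon\tilde v_t$ define a program with the required slack dates. It is supported by $(p_t)$, and is therefore efficient.

(ii) Choose $y\neq0$ with $(\omega F_J-G_J)y=0$. Then $F_Jy\neq0$, since otherwise $\zeta F_J-G_J$ would be singular for every $\zeta$. Also $\bar eF_Jy=0$, since $\bar eG_J=\bar eF_J$ and $\omega\neq1$. Scale $y$ so that it is small and $\operatorname{Re}F_Jy\neq0$.

The intensities $\bar v_J+\operatorname{Re}(\omega^ty)$ on $J$ define a program supported by the constant prices $\bar e$. Its stocks $z_t=e+\operatorname{Re}(\omega^tF_Jy)$ satisfy $\bar ez_t=1$ and return arbitrarily near $z_0\neq e$ infinitely often. ∎

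Theorems 1–3 give the following equivalences. They apply in particular to every indecomposable Leontief model.

**Corollary.** *Let goods be storable, and consider the infinite efficient programs from positive stocks.*

(i) *Their slack dates all have density zero if and only if the technology is not periodic.*

(ii) *Their slack dates end by a date that is bounded on compact sets of positive initial stocks if and only if the technology is non-cyclic.*

(iii) *If $|J|=n$, they all converge in composition to $e$ if and only if the technology is non-cyclic.*

It remains to see how far Theorem 2 could be strengthened. Our examples are Leontief models with
$$A=(2D-I)^{-1}>0,$$
where $D$ is an orthogonal matrix whose fixed vectors are the multiples of $\mathbf 1=(1,\dots,1)'$. Thus $\lambda=1$ and the growth factor is 2. Write the margins as $u_t=(y_t,r_t)$, corresponding to $v_t=(x_t,s_t)$. In normalized units the equations are
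$$z_{t+1}=Dz_t-\tfrac12A^{-1}s_t,\qquad x_t=A^{-1}(z_t-s_t),$$
$$y_t=(p_t-p_{t+1}D)A,\qquad r_t=p_t-\tfrac12p_{t+1}.$$
Given a column $X$, a row $Y$, and summable sequences $s_t\geq0$ and $y_t\geq0$, they are solved by
$$z_t=AD^tX+\tfrac12\sum_{t'\geq t}D^{t-t'-1}A^{-1}s_{t'},\qquad p_t=2YAD^{1-t}+\sum_{t'\geq t}y_{t'}A^{-1}D^{t'-t}.$$
With $K(q)=\frac12A^{-2}D^{q-1}$, this gives
$$\begin{aligned}x_t&=D^tX+\sum_{t'>t}K(t-t')s_{t'}+(K(0)-A^{-1})s_t,\\ r_t&=YD^{-t}+\sum_{t'>t}y_{t'}K(t'-t)+y_tA^{-1}.\end{aligned}\tag{6}$$
If $Y\mathbf 1>0$, the time average of $p_t$ is strictly positive. By Lemma 3 and the Price Proposition, we then have an efficient program from positive stocks provided that
$$x_0>0,\qquad x_t\geq0,\qquad r_t\geq0,\qquad y_tx_t=r_ts_t=0\qquad(t\geq0). \tag{7}$$

*An Example in Which Every Date Is Slack.* Let $D$ be a cyclic permutation matrix of order $n\geq2$. Then $A=\sum_{j\geq1}(2D)^{-j}>0$. Take $X=\mathbf 1$, let $Y$ be a unit row, and put $y_t=0$ and $s_t=\varepsilon2^{-t}(\mathbf 1-D^tY')$. Then (7) holds for small $\varepsilon>0$. Every date is slack, and each good is partly idle for $n-1$ successive dates out of every $n$. So the number $n$ in Theorem 2(i) cannot be lowered.

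*Quasi-periodic Examples.* Let $n=3$, with sectors indexed modulo 3. Let $\omega=e^{i\theta}$, where $\theta/\pi$ is irrational and $\cos\theta<1/4$. Let $D$ be the rotation that fixes $\mathbf 1$ and multiplies the vector $(e^{2\pi ij/3})_j$ by $\omega$. For a real rational function $H$ defined at $1$ and $\omega$,
$$H(D)_{jl}=\tfrac13\Big(H(1)+2\operatorname{Re}\big(H(\omega)e^{2\pi i(j-l)/3}\big)\Big). \tag{8}$$
Since $|2\omega-1|>2$, the matrix $A_\theta=(2D-I)^{-1}$ is strictly positive. Its cyclic roots are $\omega$ and $\bar\omega$. The number $\omega=(-1+4i\sqrt3)/7$ is not a root of unity, because $\omega+\bar\omega=-2/7$ is not an algebraic integer. It gives
$$A_\theta=\frac1{39}\begin{pmatrix}7&8&24\\24&7&8\\8&24&7\end{pmatrix}. \tag{9}$$

We will place idle capital at dates when the rotation comes closer than ever before to a suitable angle $\alpha$. Two lemmas supply the dates and the amounts.

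Let $\varphi(t,j)\in(-\pi,\pi]$ be congruent to $t\theta+2\pi j/3-\alpha$ modulo $2\pi$. Write $x\succ x'$ if $0<|x'|<|x|\leq\pi$ and either $x,x'$ have the same sign or $|x|\geq\frac54|x'|$.

Let $\langle x\rangle$ be the distance from $x$ to the multiples of $2\pi/3$. For an integer $Q\geq2$, put $\Gamma(Q)=\min_{0<q<Q}\langle q\theta\rangle$. Call a pair $(Q,M)$, with $M$ a positive integer, *admissible* if
$$\Gamma(Q)\geq3M\langle Q\theta\rangle,\qquad\text{or}\qquad M=1\ \text{ and }\ \Gamma(Q)\geq1.4\langle Q\theta\rangle .$$

**Lemma 4.** *Given a family of admissible pairs with unbounded $Q$, there are an angle $\alpha$, dates $0=t_0<t_1<\cdots$ with gaps at least 2, and sectors $j_k$ with the following properties.*

(i) *The angles $\varphi_k=\varphi(t_k,j_k)$ tend to zero, and $|\varphi_0|$ is as small as desired.*

(ii) *If $0\leq t<t_{k+1}$ and $(t,j)\neq(t_k,j_k)$, then $\varphi(t,j)\succ\varphi_k$. In particular $\varphi_k\succ\varphi_{k+1}$.*

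(iii) *For a sequence of pairs $(Q,M)$ of the family with $Q\to\infty$, at least $M$ of the dates $t_k$ are less than $2MQ$.*

*Proof.* Let $\epsilon(Q)$ be $Q\theta$ minus the nearest multiple of $2\pi/3$. For admissible pairs, $M|\epsilon(Q)|\leq\Gamma(Q)\to0$ as $Q\to\infty$. We can therefore select pairs $(Q_h,M_h)$, $h\geq1$, successively, with $Q_1$ as large as desired, so that
$$Q_h\geq N_h,\qquad M_h|\epsilon_h|\leq\frac{|\epsilon_{h-1}|}{200},\qquad 4M_h|\epsilon_h|\leq\min_{1\leq q\leq N_h}\langle q\theta\rangle\qquad(h\geq2).$$
Here $\epsilon_h=\epsilon(Q_h)$ and $N_h=\sum_{h'<h}M_{h'}Q_{h'}$. Put $\alpha=\sum_hM_h\epsilon_h$, and let the $t_k$ be the numbers $N_h+aQ_h$, $0\leq a<M_h$, in increasing order. This gives (iii).

Fix $t_k=N+aQ$, omitting the subscript $h$. The tail $\epsilon'=\sum_{h'>h}M_{h'}\epsilon_{h'}$ satisfies $|\epsilon'|\leq0.01|\epsilon|$. For a suitable $j_k$,
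$$\varphi_k=-(M-a)\epsilon-\epsilon',\qquad 0<|\varphi_k|\leq(M+0.01)|\epsilon|.$$
This gives (i). For (ii), let $t<t_{k+1}=N+(a+1)Q$. There are three cases.

If $t<N$, then $|\varphi(t,j)|\geq\langle(N-t)\theta\rangle-(M+0.01)|\epsilon|\geq\frac54|\varphi_k|$.

If $t=N+a'Q$ with $0\leq a'\leq a$, one of the three angles $\varphi(t,j)$ is $-(M-a')\epsilon-\epsilon'$. For $a'=a$ this is $\varphi_k$ itself. For $a'<a$ it has the same sign and a larger modulus. The other two angles have modulus at least $\pi/3\geq\frac54|\varphi_k|$ when $Q_1$ is large.

Otherwise $t=N+a'Q-q$ with $1\leq a'\leq M$ and $0<q<Q$. Then $|\varphi(t,j)|\geq\Gamma(Q)-(M-0.99)|\epsilon|$. By admissibility this is at least $\frac54(M+0.01)|\epsilon|$. ∎

**Lemma 5.** *Let $f(x)=1-\cos x$, and let $\varphi_0\succ\varphi_1\succ\cdots$ tend to zero. Let $g_0,g_1,\dots$ be uniformly bounded functions on $[-\pi,\pi]$ with Lipschitz constant $B>0$, and suppose $g_l(\varphi_k)\geq b>0$ for all $k,l$. If $|\varphi_0|<\min(1,b/(18B))$, there are weights $w_l>0$, with $\sum_lw_l\leq\varphi_0^2/(2b)$, such that each function*
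$$f_k(x)=f(x)-\sum_{l\geq k}w_lg_l(x)$$
*vanishes at $\varphi_k$ and is positive at every $x\succ\varphi_k$.*

*Proof.* Suppose first that $w_l\geq0$ for $l\geq k$ and that $f_k(\varphi_k)=0$. Then
$$\sum_{l\geq k}w_l\leq\varphi_k^2/(2b). \tag{10}$$
Let $x\succ\varphi_k$ and put $\Delta=|x|-|\varphi_k|$. Then $|x-\varphi_k|\leq9\Delta$. Concavity of the sine on $[0,\pi]$ gives $f(x)-f(\varphi_k)\geq\frac12\Delta\sin|\varphi_k|\geq\frac14\Delta|\varphi_k|$. Therefore
$$f_k(x)\geq\Delta\Big(\frac{|\varphi_k|}4-\frac{9B\varphi_k^2}{2b}\Big)>0. \tag{11}$$

Now set $w_l=0$ for $l>L$, and define $w_k=f_{k+1}(\varphi_k)/g_k(\varphi_k)$ for $k=L,\dots,0$. Then $f_k(\varphi_k)=0$ for these $k$. The weight $w_L$ is positive, and so are the others by (11) and backward induction.

Let $L\to\infty$ along a subsequence on which every weight converges. By (10) the tails are uniformly small, so all the equations $f_k(\varphi_k)=0$ hold in the limit. Hence (10) and (11) hold for the limiting weights, and again $w_k=f_{k+1}(\varphi_k)/g_k(\varphi_k)>0$. ∎

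**Theorem 4.** *Consider the quasi-periodic Leontief models $A_\theta$, with $\theta/\pi$ irrational and $\cos\theta<1/4$.*

(i) *Each of them, including the rational model (9), has an efficient program with infinitely many slack dates.*

(ii) *If $\theta/\pi$ is a Liouville number, there is an efficient program with $W^{1-o(1)}$ slack dates among the first $W$, along a sequence $W\to\infty$.*

(iii) *For any function $\psi(W)=o(W)$, there are a $\theta$ and an efficient program with more than $\psi(W)$ slack dates among the first $W$, for infinitely many $W$.*

*Proof.* We show that the dates $t_k$ of Lemma 4, with $|\varphi_0|$ small enough, are exactly the slack dates of an efficient program.

By (8), $K(q)_{jl}=-\tilde g\big(q\theta+2\pi(j-l)/3\big)$, where
$$\tilde g(x)=-\tfrac16-\tfrac13\operatorname{Re}\big((2\omega-1)^2\omega^{-1}e^{ix}\big).$$
Among three equally spaced angles, one has cosine at most $-1/2$. Since $|2\omega-1|^2>4$, there is thus a $j^*$ for which $g(x)=\tilde g(x-\theta+2\pi j^*/3)$ satisfies $g(0)>0$.

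For small $|\varphi_0|$ we can apply Lemma 5 twice, with $b=g(0)/2$. The functions $g_l(x)=g(x-\varphi_l)$ give weights $\sigma_l$ and functions $f_k^\sigma$. The functions $g_l(x)=g(\varphi_{l+1}-x)$ give weights $\tau_l$ and functions $f_k^\tau$. Let the only non-zero coordinates of $(s_t)$ and $(y_t)$ be
$$s_{t_l}^{\,j_l}=\sigma_l,\qquad y_{t_{l+1}-1}^{\,j_{l+1}+j^*}=\tau_l\qquad(l\geq0).$$
Take $X^{j+j^*}=f(\varphi(1,j))$ and $Y^j=f(\varphi(0,j))$. Then $Y\mathbf 1=3$. Substitution in (6) gives the following formulas, the first when $s_t=0$ and the second when $y_t=0$:
$$\begin{aligned}x_t^{j+j^*}&=f_k^\sigma\big(\varphi(t+1,j)\big),&&k=\min\{l\mid t_l\geq t+1\},\\ r_t^j&=f_k^\tau\big(\varphi(t,j)\big),&&k=\min\{l\mid t_{l+1}>t+1\}.\end{aligned}$$
By Lemmas 4(ii) and 5, all these numbers are non-negative. Since the gaps between the $t_k$ are at least 2, the formulas also give
$$x_{t_{l+1}-1}^{\,j_{l+1}+j^*}=f_{l+1}^\sigma(\varphi_{l+1})=0,\qquad r_{t_l}^{\,j_l}=f_l^\tau(\varphi_l)=0 .$$
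So $y_tx_t=r_ts_t=0$ at all dates.

It remains to check $x_t$ at $t=t_l$ and $r_t$ at $t=t_{l+1}-1$. There the first term of (6) consists of values of $f$ at angles congruent, modulo $2\pi/3$, to $\varphi_l+\theta$ and to $\varphi_{l+1}-\theta$ respectively. For small $|\varphi_0|$ these values are at least $f(\langle\theta\rangle/2)>0$. The other terms are $O(\varphi_0^2)$. So these vectors, among them $x_0$, are strictly positive. This proves (7).

Finally we supply admissible pairs. Let $a_i$ be the partial quotients and $q_i$ the convergent denominators of $3\theta/(2\pi)$. For large $i$, the theory of continued fractions [Khinchin (1964)] gives
$$\Gamma(q_i)=\langle q_{i-1}\theta\rangle=a_{i+1}\langle q_i\theta\rangle+\langle q_{i+1}\theta\rangle\geq2\langle q_{i+1}\theta\rangle .$$
Hence one of any two successive ratios $\Gamma(q_i)/\langle q_i\theta\rangle$ is at least $\sqrt2$. So $(q_i,1)$ is admissible infinitely often, which proves (i).

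The pair $(q_i,\lfloor a_{i+1}/3\rfloor)$ is also admissible whenever $a_{i+1}\geq3$. In the Liouville case, $\log a_{i+1}/\log q_i\to\infty$ along a subsequence. Lemma 4(iii), applied to these pairs with $W=2MQ$, proves (ii).

For (iii), take $a_0=1$, so that $\cos\theta<1/4$. Choose each $a_{i+1}\geq3$ in turn so large that $\psi(W)<W/(2q_i)$ for all $W\geq\lfloor a_{i+1}/3\rfloor$. Then use Lemma 4(iii) in the same way. ∎

If $\theta/\pi$ is not a Liouville number, Theorem 2(iii) applies to $A_\theta$. So within this family a bound $O(W^{1-\delta})$ holds exactly when $\theta/\pi$ is not Liouville.

We end with a comment on the scope of the converses. In Theorem 3(i) the initial stocks may depend on $\tau$. We have therefore not shown that every quasi-periodic technology has a single initial stock from which efficient programs have arbitrarily late slack dates. Theorem 4 shows this for the family $A_\theta$, and Theorem 3 shows it for every periodic technology with storable goods.

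## Appendix

**Lemma A.** *Let $P(\zeta)$ be a polynomial matrix with $n$ rows, of rank $n$ for some $\zeta$. Write the monic greatest common divisor of its $n\times n$ minors as $\Phi\Phi_1$, where $\Phi$ is monic with all its zeros on the unit circle and $\Phi_1$ has no zero there. There are $C$, $\rho\in(0,1)$ and $h_0$, depending only on $P$, such that for any rows $q_a,\dots,q_b$, any $h\geq h_0$ and $a+h\leq t\leq b-h$,*
$$\|(\Phi(S)q)_t\|\leq C\Big(\rho^h\max_{a\leq s\leq b}\|q_s\|+\max_{a\leq s\leq b-\deg P}\|(qP(S))_s\|\Big).$$

*Proof.* By the adjugate formula, each minor times $I$ is the product of $P$ and a polynomial matrix. Bézout's identity then gives a polynomial matrix $Q$ with $PQ=\Phi\Phi_1I$. Put $h_0=\deg P+\deg Q$ and $l=h-h_0$.

In an annulus about the unit circle, $1/\Phi_1=\sum_{j\in\mathbb Z}c_j\zeta^j$ with $|c_j|\leq C\rho^{|j|}$. Let $E=\sum_{|j|\leq l}c_j\zeta^j$. The Laurent polynomial
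$$1-E\Phi_1=\Phi_1\sum_{|j|>l}c_j\zeta^j$$
has exponents between $-l$ and $l+\deg\Phi_1$, and the moduli of its coefficients sum to at most $C\rho^h$. Apply the identity
$$\Phi I=PQE+(1-E\Phi_1)\Phi I$$
to $q$ at date $t$. Only dates in $[t-h,t+h]$ occur. The norms of the coefficients of $QE$ have a sum bounded independently of $l$, and the inequality follows. ∎

The next lemma is due to Szemerédi (1969). We include the usual proof.

**Lemma B.** *Let $d\geq1$. If a subset $Z$ of $L$ consecutive integers contains no $d$-cube, then $|Z|\leq4L^{1-2^{1-d}}$.*

*Proof.* For $d=1$ we have $|Z|\leq1$. For $d>1$ and $q\geq1$, the set $Z\cap(Z-q)$ contains no $(d-1)$-cube. By induction,
$$\binom{|Z|}2=\sum_{q=1}^{L-1}|Z\cap(Z-q)|\leq4L^{2-2^{2-d}}.$$
Hence $|Z|\leq1+\sqrt8\,L^{1-2^{1-d}}\leq4L^{1-2^{1-d}}$. ∎
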